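\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Linear Model Extraction via Counterfactual Distances:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Counterfactual explanations can be used to compute the parameters of a hidden classifier. Otto, Kurtz, den Hertog and Birbil showed that the hyperplane of a linear classifier on $\mathbb{R}^p$ can be extracted with one counterfactual query under a differentiable norm and with $p+1$ queries under any norm. For robust counterfactuals, they add one factual query per counterfactual. In this work, we give a single short proof of all four bounds, starting from the definition of the dual norm. On each side of the hyperplane, the distance from a point to its counterfactual is an affine function. The first answer shows how to stay on one side, and each weight is then read off from a difference of two distances. The proof also improves the bounds: $p$ queries suffice for any norm, and no factual query is needed to find the hyperplane, even in the robust case.
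\end{abstract}

\section{Introduction}
A provider who lets users query a machine learning model often wants to keep its parameters secret. A model extraction attack tries to compute them from the answers. The risk grows when the answers include counterfactual explanations \citep{wachter}, which are nearest points with the opposite decision, or robust counterfactuals \citep{maragno}, which keep that decision under small perturbations. Both tell the attacker something about the location of the decision boundary.

For linear models, the earliest attacks use predictions only. \citet{lowd} approximate the weights from class labels by line searches along the coordinate directions. \citet{tramer} observe that the confidence values of a logistic regression on $\mathbb{R}^p$ are, after a transformation, values of an affine function, so that $p+1$ of them determine the model.

Later works exploit counterfactuals. \citet{aivodji} use them to train a surrogate model. Under the Euclidean norm, the step to a counterfactual is normal to the hyperplane, which \citet{wang} use for extraction and \citet{yadav} for auditing. The length of the step is informative as well: \citet{pawelczyk} use it for membership inference, and \citet{jimenez} copy a classifier approximately by regression on signed distances to its boundary.

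The closest work is that of \citet{otto}, who treat arbitrary norms and robust counterfactuals. Their main result consists of the four bounds for exact extraction listed in Table~\ref{tab:results}, and we know of no other proof in this generality. They derive optimality conditions from the KKT theorem and the subdifferential of a norm, and characterize all optimal directions. They then construct a basis whose counterfactuals are linearly independent, with a separate case for a zero counterfactual, and solve a system of equations. For robust counterfactuals, the optimality analysis is done again, and the system becomes nonlinear and involves the label of every queried point. Altogether, the argument passes through five lemmas and two auxiliary corollaries.

In this work, we recover the weights from the \emph{distances} to the counterfactuals instead of fitting a hyperplane to their positions. Several ingredients are known. The formula for the distance to a hyperplane in an arbitrary norm is classical \citep{mangasarian}. It appears, along with its robust version, in Lemmas 11 and 20 of \citet{otto}, who also take a direction from the first answer. Recovering an affine function from its values is the idea of \citet{tramer}. The obstacle to combining these is that a distance does not reveal on which side a query lies. Our new step is a choice of queries that all lie on the same side. Everything we use is proved below.

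We make two contributions:
\begin{enumerate}
    \item We derive all four bounds from one elementary lemma. The proof needs no KKT conditions, subdifferentials, change of basis or linear independence argument, and robust counterfactuals require no separate treatment.
    \item We obtain explicit formulas for the parameters that use fewer queries and hold however ties between optimal counterfactuals are broken. For ordinary counterfactuals under polyhedral norms, we add a matching lower bound.
\end{enumerate}

\section{Preliminaries}
We use the setting of \citet{otto}. Vectors are bold, and $\bm{e}^1,\ldots,\bm{e}^p$ is the standard basis of $\mathbb{R}^p$. The hidden classifier is
\[
h(\bm{x})=\begin{cases} 1 \ (\textit{`Yes'}), & \text{if } \bm{a}^\top\bm{x}\ge b,\\ -1 \ (\textit{`No'}), & \text{if } \bm{a}^\top\bm{x}< b,\end{cases}
\]
and the goal is to find the hyperplane $H=\{\bm{x}\mid \bm{a}^\top\bm{x}=b\}$, that is, a nonzero multiple of $(\bm{a},b)$. The assumptions are:
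\begin{enumerate}
    \item[(A1)] Queries and counterfactuals range over all of $\mathbb{R}^p$.
    \item[(A2)] The vector $\bm{a}$ is nonzero.
    \item[(A3)] The attacker knows the distance norm $\|\cdot\|_{N_1}$, the robustness norm $\|\cdot\|_{N_2}$ and the robustness radius $\rho\ge 0$.
\end{enumerate}

\begin{definition}[Factual Query]
A factual query at $\bm{x}$ returns $h(\bm{x})$.
\end{definition}

\begin{definition}[Counterfactual Query]
Let $C(\bm{x})$ be the closure of the class that does not contain $\bm{x}$. A query at $\bm{x}$ returns an arbitrary optimal solution $q(\bm{x})$ of
\begin{equation}\label{eq:problem}
\min_{\bm{z}}\ \|\bm{z}-\bm{x}\|_{N_1}\quad\text{s.t.}\quad \bm{z}+\bm{s}\in C(\bm{x})\ \text{ for all } \bm{s} \text{ with } \|\bm{s}\|_{N_2}\le\rho .
\end{equation}
It is a counterfactual (CF) query if $\rho=0$, and a robust counterfactual (RCF) query if $\rho>0$. From the answer, the attacker computes the distance $d(\bm{x}):=\|q(\bm{x})-\bm{x}\|_{N_1}$.
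\end{definition}

Taking the closure is the convention of \citet{otto}. Unless we say ``factual'', a query is a call to $q$. The dual of a norm $\|\cdot\|$ is $\|\bm{w}\|^*:=\max_{\|\bm{z}\|=1}\bm{w}^\top\bm{z}$. Thus $\bm{w}^\top\bm{z}\le\|\bm{w}\|^*\|\bm{z}\|$ for all $\bm{z}$, with equality for some unit vector.

Table~\ref{tab:results} sets the bounds of \citet{otto} beside the ones proved here.

\begin{table}[H]
\centering
\begin{tabular}{|c|c||l|l|}\hline
Query & Norm $N_1$ & \citet{otto} & This work\\ \hline\hline
CF & differentiable & $1$ (Theorem 8) & $1$ (Theorem~\ref{thm:diff})\\ \hline
CF & arbitrary & $p+1$ (Theorem 14) & $p$ (Theorem~\ref{thm:any})\\ \hline
RCF & differentiable & $1$, plus $1$ factual (Theorem 17) & $1$ (Theorem~\ref{thm:diff})\\ \hline
RCF & arbitrary & $p+1$, plus $p+1$ factual (Corollary 21) & $p$ (Theorem~\ref{thm:any})\\ \hline
\end{tabular}
\caption{Number of queries that suffice to extract $H$ exactly. In the CF rows, both columns assume that the first queried point is not on $H$. Corollary~\ref{cor:start} covers the remaining case.}
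\label{tab:results}
\end{table}

\section{Extracting the Hyperplane}\label{sec:extract}
In this section, $\rho\ge0$ is arbitrary. Let $\bm{x}_F$ be the first queried point and let $\bm{x}^*:=q(\bm{x}_F)$. We scale the unknown parameters so that the normal has dual norm one and points away from the class of $\bm{x}_F$:
\begin{equation}\label{eq:normalize}
(\bm{w},c):=-\frac{h(\bm{x}_F)}{\|\bm{a}\|_{N_1}^*}\,(\bm{a},b),\qquad t:=c+\rho\|\bm{w}\|_{N_2}^* .
\end{equation}
In particular,
\begin{equation}\label{eq:holder}
\bm{w}^\top\bm{z}\le\|\bm{z}\|_{N_1}\quad\text{for all }\bm{z}\in\mathbb{R}^p.
\end{equation}
We will compute $(\bm{w},c)$, and hence $H$, without knowing $h(\bm{x}_F)$. By \eqref{eq:normalize}, an attacker who also wants to know which side is \textit{`Yes'} needs only one factual query, at $\bm{x}_F$.

The following lemma is the distance formula for a half-space. All proofs are in Appendix~\ref{app:proofs}.

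\begin{lemma}\label{lem:distance}
If $\bm{w}^\top\bm{x}\le\bm{w}^\top\bm{x}_F$, then $\bm{w}^\top q(\bm{x})=t$ and $d(\bm{x})=t-\bm{w}^\top\bm{x}$.
\end{lemma}

For $\bm{x}=\bm{x}_F$, the lemma gives
\begin{equation}\label{eq:first}
\bm{w}^\top(\bm{x}^*-\bm{x}_F)=\|\bm{x}^*-\bm{x}_F\|_{N_1}
\qquad\text{and}\qquad
c=\bm{w}^\top\bm{x}^*-\rho\|\bm{w}\|_{N_2}^* .
\end{equation}
So it is enough to find $\bm{w}$. Moreover, $d(\bm{x}_F)=(c-\bm{w}^\top\bm{x}_F)+\rho\|\bm{w}\|_{N_2}^*$ is a sum of two nonnegative terms. Hence $\bm{x}^*=\bm{x}_F$ if and only if $\rho=0$ and $\bm{x}_F\in H$. For robust counterfactuals, the hypothesis $\bm{x}^*\ne\bm{x}_F$ in the next two theorems therefore always holds.

\subsection{Differentiable Norms}
By \eqref{eq:holder} and \eqref{eq:first}, the linear function $\bm{z}\mapsto\bm{w}^\top\bm{z}$ touches the norm from below at $\bm{x}^*-\bm{x}_F$. If the norm is differentiable there, this determines $\bm{w}$.

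\begin{theorem}\label{thm:diff}
Suppose that $\bm{x}^*\ne\bm{x}_F$ and that $f(\bm{z})=\|\bm{z}\|_{N_1}$ is differentiable at $\bm{x}^*-\bm{x}_F$. Then the single query at $\bm{x}_F$ determines $H$:
\[
\bm{w}=\nabla f(\bm{x}^*-\bm{x}_F),\qquad c=\bm{w}^\top\bm{x}^*-\rho\|\bm{w}\|_{N_2}^* .
\]
\end{theorem}

\begin{remark}
For $\rho=0$, these are the formulas in Theorem 8 of \citet{otto}. Their Theorem 17 has the coefficient $h(\bm{x}_F)\rho$ in place of $-\rho$. This agrees with ours at a \textit{`No'} point, but needs a change of sign at a \textit{`Yes'} point. For instance, take $p=1$, $a=1$, $b=0$, $\rho=1$, $x_F=1$, and the absolute value for both norms. Then $x^*=-1$ and $w=-1$, and the coefficient $+\rho$ would place the boundary at $-2$ instead of $0$.
\end{remark}

\subsection{Non-differentiable Norms}
For a general norm, we would like to obtain $w_i$ by comparing $d(\bm{x}_F+\bm{e}^i)$ with $d(\bm{x}_F)$. The step $\bm{e}^i$ may cross the hyperplane, but it advances towards the other class by at most $\|\bm{e}^i\|_{N_1}$. We cancel this advance by retreating the same length along the line from $\bm{x}^*$ through $\bm{x}_F$. This gives Algorithm~\ref{alg:extract}.

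\begin{algorithm}[H]
\caption{Extracting $H$ from (robust) counterfactuals under an arbitrary norm}\label{alg:extract}
\begin{algorithmic}
\State Query $\bm{x}^*\gets q(\bm{x}_F)$
\State Set $\bm{v}\gets(\bm{x}^*-\bm{x}_F)/d(\bm{x}_F)$ and choose an index $k$ with $v_k\ne0$
\For{$i\in\{1,\ldots,p\}\setminus\{k\}$}
\State Query $\bm{x}^{(i)}:=\bm{x}_F+\bm{e}^i-\|\bm{e}^i\|_{N_1}\bm{v}$
\State $\hat w_i\gets \|\bm{e}^i\|_{N_1}+d(\bm{x}_F)-d(\bm{x}^{(i)})$
\EndFor
\State $\hat w_k\gets\bigl(1-\sum_{i\ne k}\hat w_iv_i\bigr)/v_k$
\State \textbf{return} $\hat{\bm{w}}$ and $\hat c:=\hat{\bm{w}}^\top\bm{x}^*-\rho\|\hat{\bm{w}}\|_{N_2}^*$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:any}
Let $N_1$ and $N_2$ be arbitrary norms, let $\rho\ge0$, and suppose that $\bm{x}^*\ne\bm{x}_F$. Then Algorithm~\ref{alg:extract} returns $(\bm{w},c)$. It uses $p$ (robust) counterfactual queries and no factual query.
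\end{theorem}

Theorems~\ref{thm:diff} and~\ref{thm:any} give every row of Table~\ref{tab:results}. If the first point may lie on $H$, \citet{otto} obtain a worst case of $2p-1$ counterfactual queries. For $p=1$, such a point is itself the hyperplane. In general, it costs at most one extra query.

\begin{corollary}\label{cor:start}
For arbitrary norms, any $\rho\ge0$ and any first point, $H$ can be extracted with at most $p+1$ queries.
\end{corollary}

\begin{example}
We take the data of Example 22 of \citet{otto}: the hyperplane $2x_1-x_2=3$, with $N_1=\ell_\infty$, $N_2=\ell_1$ and $\rho=1$. Their solution uses two robust and two factual queries and then decides between two candidate hyperplanes.

The query $\bm{x}_F=(3,0)$ returns $\bm{x}^*=(\frac43,\frac53)$, so $d(\bm{x}_F)=\frac53$ and $\bm{v}=(-1,1)$. With $k=1$, Algorithm~\ref{alg:extract} next queries $\bm{x}^{(2)}=(4,0)$. The answer is $(\frac53,\frac73)$, at distance $\frac73$. Therefore
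\[
w_2=1+\tfrac53-\tfrac73=\tfrac13,\qquad w_1=-\tfrac23,\qquad c=-\tfrac13-\tfrac23=-1 .
\]
Multiplying by $-3$ gives $2x_1-x_2=3$.
\end{example}

\begin{remark}
Theorem 14 of \citet{otto} is phrased for a particular procedure with $\rho=0$. After the first answer, it queries a basis containing a multiple of $\bm{v}$, takes all counterfactuals along $\bm{v}$ as in their Lemma 13, and fits a hyperplane through them. Its correctness also follows from \eqref{eq:first}. Since $\bm{w}^\top\bm{v}=1$, the point of $H$ reached from $\bm{x}$ along $\bm{v}$ is $P(\bm{x})=\bm{x}+(c-\bm{w}^\top\bm{x})\bm{v}$, and $P$ is an affine map onto $H$. The basis together with $\bm{0}$ affinely spans $\mathbb{R}^p$, and $P$ takes the same value at $\bm{0}$ as at any multiple of $\bm{v}$. So the $p$ counterfactuals affinely span $H$.
\end{remark}

\section{A Lower Bound}
The next result is not needed for Table~\ref{tab:results}. It shows that the number $p$ in Theorem~\ref{thm:any} cannot be lowered in general.

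\begin{theorem}\label{thm:lower}
Let $\rho=0$ and let the unit ball of $N_1$ be a polytope. No deterministic attack extracts every hyperplane with fewer than $p$ queries, counting factual and counterfactual queries together.
\end{theorem}

\section{Conclusion}
In this work, we derived the extraction bounds of \citet{otto} from the fact that the distance to a counterfactual is affine on each side of the hyperplane. Robustness only adds a constant to this function, and the constant cancels in differences. Hence the doubling of the number of queries for robust counterfactuals is a feature of the earlier attack and can be avoided.

Like the original result, ours requires exact optimal counterfactuals and unconstrained continuous features. We have not revisited the separate results of \citet{otto} on the classification regions determined by an arbitrary set of answers. Our lower bound covers only $\rho=0$ and polyhedral norms.

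\appendix

\section{Proofs}\label{app:proofs}

\subsection{Extracting the Hyperplane}

\begin{proof}[Proof of Lemma~\ref{lem:distance}]
The class of $\bm{x}_F$ is $\{\bm{z}\mid\bm{w}^\top\bm{z}<c\}$ or $\{\bm{z}\mid\bm{w}^\top\bm{z}\le c\}$, so it contains $\bm{x}$. Hence $C(\bm{x})=\{\bm{z}\mid\bm{w}^\top\bm{z}\ge c\}$ and $\bm{w}^\top\bm{x}\le c\le t$. The minimum of $\bm{w}^\top\bm{s}$ over $\|\bm{s}\|_{N_2}\le\rho$ is $-\rho\|\bm{w}\|_{N_2}^*$, so $\bm{z}$ is feasible in \eqref{eq:problem} if and only if $\bm{w}^\top\bm{z}\ge t$. By \eqref{eq:holder}, every feasible $\bm{z}$ satisfies
\[
\|\bm{z}-\bm{x}\|_{N_1}\ \ge\ \bm{w}^\top(\bm{z}-\bm{x})\ \ge\ t-\bm{w}^\top\bm{x}.
\]
Since $\|\bm{w}\|_{N_1}^*=1$, there is a $\bm{u}$ with $\|\bm{u}\|_{N_1}=\bm{w}^\top\bm{u}=1$, and the feasible point $\bm{x}+(t-\bm{w}^\top\bm{x})\bm{u}$ attains this lower bound. So both inequalities are equalities at every optimal $\bm{z}$.
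\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
The function $f(\bm{z})-\bm{w}^\top\bm{z}$ is nonnegative by \eqref{eq:holder} and vanishes at $\bm{x}^*-\bm{x}_F$ by \eqref{eq:first}. So its gradient at that point is zero. The formula for $c$ is in \eqref{eq:first}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
By \eqref{eq:first}, $\bm{w}^\top\bm{v}=1$. With \eqref{eq:holder}, this gives, for every $i$,
\[
\bm{w}^\top\bm{x}^{(i)}-\bm{w}^\top\bm{x}_F=w_i-\|\bm{e}^i\|_{N_1}\le0 .
\]
So Lemma~\ref{lem:distance} applies to $\bm{x}^{(i)}$ as well as to $\bm{x}_F$, and subtracting the two distances yields
\begin{equation}\label{eq:difference}
d(\bm{x}_F)-d(\bm{x}^{(i)})=w_i-\|\bm{e}^i\|_{N_1}.
\end{equation}
Thus $\hat w_i=w_i$ for $i\ne k$. Then $\hat w_k=w_k$ because $\bm{w}^\top\bm{v}=1$, and $\hat c=c$ by \eqref{eq:first}. The number of queries is $1+(p-1)$.
\end{proof}

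\subsection{Additional Bounds}

\begin{proof}[Proof of Corollary~\ref{cor:start}]
By Theorem~\ref{thm:any}, we may assume that the first point $\bm{y}$ is returned unchanged, so $\rho=0$ and $\bm{y}\in H$. Query $\bm{y}+\bm{e}^1,\bm{y}+\bm{e}^2,\ldots$ until some $\bm{y}+\bm{e}^m$ has positive distance. This happens at the first index $m$ with $a_m\ne0$. Now let $\bm{y}+\bm{e}^m$ play the role of $\bm{x}_F$. Then $w_i=0$ for $i<m$, and Lemma~\ref{lem:distance} gives $w_m=-d(\bm{x}_F)$ because $t=c=\bm{w}^\top\bm{y}$. By \eqref{eq:difference}, each $w_i$ with $i>m$ costs one query. The total is $1+m+(p-m)=p+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a vertex $\bm{u}$ of the unit ball. Let $U$ be the set of $(\bm{a},b)$ with $\bm{a}^\top\bm{u}=1$ and $\bm{a}^\top\bm{u}'<1$ for every other vertex $\bm{u}'$. This is a nonempty open subset of the $p$-dimensional affine space $\{(\bm{a},b)\mid\bm{a}^\top\bm{u}=1\}$, and distinct elements of $U$ have distinct hyperplanes.

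On $U$ we have $\|\bm{a}\|_{N_1}^*=1$, so Lemma~\ref{lem:distance} with $\bm{x}_F=\bm{x}$ gives $d(\bm{x})=|\bm{a}^\top\bm{x}-b|$. Hence the mechanism may always answer $q(\bm{x})=\bm{x}-(\bm{a}^\top\bm{x}-b)\bm{u}$. This answer and the label of $\bm{x}$ depend on the model only through the number $\bm{a}^\top\bm{x}-b$.

Suppose that the attack stops after fewer than $p$ queries on some model in $U$. Fixing this number at the queried points imposes fewer than $p$ linear equations on $(\bm{a},b)$, so another model in $U$ satisfies them too. The attack receives the same answers from both models and is wrong on at least one.
\end{proof}

\end{document}
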